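# Memorization Capacity for Low-Rank Fine-Tuning of Deep Networks: An All-or-Nothing Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The fine-tuning capacity (FTC) counts how many of $K$ labels can be rewritten while the others are preserved. For additive side networks, the cost of rewriting $N$ labels is known not to grow with $K$. The case of low-rank adaptation (LoRA) was left open. We settle it, including the leading constant, for fully connected networks of width $D$ and depth $L$ with ReLU, GELU, SiLU or softplus activation.

Let $p\approx Lr(2D-r)$ be the number of degrees of freedom of a rank-$r$ update, and let $r$ and $L$ be large. If $K\le(1-o(1))p$, then every pre-trained network can be adapted to arbitrary real labels on any $K$ distinct inputs. If $K\ge(1+o(1))p$, then the FTC is zero. For the smooth activations, this collapse occurs for every pre-trained network and almost every dataset. For ReLU, it occurs almost everywhere on an open set of networks and datasets, and it persists under a small error tolerance. Thus, in the low-rank regime, the required rank is about $K/(2DL)$ whether one label is changed or all of them. The case $r=D$ shows that deep ReLU networks memorize asymptotically one real label per parameter on every dataset.

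## 1 Introduction

How many samples a neural network can fit is one of the oldest questions about its expressive power [Baum, 1988]. For ReLU networks and real labels, the answer is proportional to the number of parameters [Yun et al., 2019].

Most networks are now adapted from a pre-trained model, and Sohn et al. [2024] posed the corresponding question for fine-tuning. A network $f$ and inputs $x_1,\dots,x_K$ are given. The outputs at $N$ of the inputs must take new values, and the other $K-N$ outputs must stay unchanged. When the correction is a separate ReLU network added to $f$, they found that it needs $\Theta(N)$ neurons with two layers and $\Theta(\sqrt N)$ with three, however large $K$ is. They left open what happens for methods that modify the weights of $f$ itself, in particular LoRA [Hu et al., 2021].

We answer this question. The quantity of interest is the following.

**Definition 1.1 (FTC of LoRA).** Fix an architecture, a rank $r$ and a sample size $K$. The capacity $N^\star(r,K)$ is the largest $N\in\{0,\dots,K\}$ with the following property. For every pre-trained network $f$, all distinct inputs $x_1,\dots,x_K$, and all real labels such that $y_i\neq f(x_i)$ for at most $N$ indices, some rank-$r$ update $g$ of $f$ satisfies $g(x_i)=y_i$ for all $i\in[K]$.

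The answer is the opposite of the additive one: the cost depends on $K$ and not on $N$. Our contributions are as follows.

- We show that LoRA stores asymptotically one real label per degree of freedom, with no assumption on the pre-trained weights or on the position of the inputs (Theorem 4.1). The construction uses both factors of the update in all but two layers.
- We show that slightly above this threshold, even one label cannot be freely changed. For analytic activations, this follows from a classical dimension argument (Theorem 4.1).
- For ReLU, counting parameters cannot give such a result, since a side network of constant size can change one label for every $K$. We prove that LoRA nevertheless collapses at the same threshold (Theorem 5.1). The proof also covers sparse updates and full fine-tuning (Proposition 6.1).

## 2 Related Works

**Fine-Tuning.** Zeng and Lee [2023] bound the rank that LoRA needs to represent a target network. We use their model, with square weight matrices and trainable biases. Steele [2026] bounds the capacity of a single low-rank matrix by its degrees of freedom. Storage in low-rank adapters has also been studied empirically [Back et al., 2026] and by statistical mechanics [Stepanyants et al., 2026]. We are not aware of earlier matching bounds on the FTC of LoRA in a deep network.

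**Memorization.** The constructions of Yun et al. [2019] and Daubechies et al. [2022] fit arbitrary data with a number of samples equal to a constant fraction of the parameter count. For two-layer networks and generic data, Madden and Thrampoulidis [2024] come within a factor of about two of that count. Separated inputs with discrete labels need fewer parameters [Vardi et al., 2021; Yang and Yang, 2026], whereas arbitrary inputs do not [Sontag, 1997]. Our construction borrows two devices from Yun et al. [2019]: assigning sorted points to neurons in alternating order, and reserving neurons to carry the input and a running sum through the layers.

**Identifiability.** Our lower bound for analytic activations adapts the argument of Sontag [2002]. The ReLU lower bound uses a Jacobian rank closely related to functional dimension and local identifiability [Grigsby et al., 2022; Bona-Pellissier et al., 2022; Grillo and Montúfar, 2026]. We need more than identifiability: the rank must stay nearly full after an adversary deletes most of the samples. The pre-trained networks in that proof are perturbations of iterated tent maps, as used by Telgarsky [2016].

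## 3 Fine-Tuning Capacity of LoRA

Let $D\ge4$, $L\ge3$ and $1\le r\le D$. The pre-trained network $f=f_\theta:\mathbb R^D\to\mathbb R$ is
$$
h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(l\in[L]),\qquad f(x)=a^\top h_L+b_{L+1},
$$
where $W_l\in\mathbb R^{D\times D}$. It has $P=L(D^2+D)+D+1$ parameters.

Write $u_+=\max(u,0)$. We assume throughout that $\sigma$ is continuous and that
$$
\sup_{u\in\mathbb R}|\sigma(u)-u_+|<\infty. \tag{1}
$$
This holds for ReLU, and for the real analytic activations GELU, SiLU and softplus.

**Definition 3.1 (Rank-$r$ update).** A rank-$r$ update replaces each $W_l$ by $W_l+\Delta_l$ with $\operatorname{rank}\Delta_l\le r$, and changes $a$ and the biases freely.

The set of updates has dimension
$$
p=Lr(2D-r)+(L+1)D+1 .
$$

**Definition 3.2 (FTC in terms of rank).** Let $r^\star(N,K)$ be the least $r$ with $N^\star(r,K)\ge N$, and $\infty$ if there is none.

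**Remark 1.** Call the largest $K$ for which updates of $f$ fit all labels on all $K$ distinct inputs the *memorization capacity* of LoRA on $f$. For the four activations above it is at most $p$, because a locally Lipschitz image of a $p$-dimensional set cannot fill $\mathbb R^{p+1}$. This observation gives no bound on changing a few labels.

## 4 FTC of Networks with Smooth Activations

Set
$$
K_0=\max\bigl\{L(D-3),\ (L-2)(r-10)_+(2D-r-10)\bigr\}.
$$

**Theorem 4.1.** *Let $f$ be any pre-trained network.*

1. *If $K\le K_0$, then for all distinct $x_1,\dots,x_K$ and all $y\in\mathbb R^K$, some rank-$r$ update $g$ satisfies $g(x_i)=y_i$ for all $i$. This part uses only (1), so it includes ReLU.*
2. *Suppose that $\sigma$ is real analytic. For almost every $(x_1,\dots,x_K)$, each rank-$r$ update that agrees with $f$ at $p+1$ of the inputs equals $f$ on all of $\mathbb R^D$.*

The proof is given in Sections 4.1 and 4.2.

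**Remark 2.** We have $(r-10)(2D-r-10)=r(2D-r)-20D+100$ and $r(2D-r)\ge rD$. Hence
$$
K_0=\bigl(1-O(1/r+1/L)\bigr)\,p. \tag{2}
$$
By Remark 1, the memorization capacity of LoRA on every pre-trained network is $(1-o(1))p$ as $r,L\to\infty$. Taking $r=D$, ReLU networks of width $D$ and depth $L$ have memorization capacity $(1+o(1))LD^2$ in the sense of Yun et al. [2019].

**Corollary 4.2 (FTC for smooth activations).** *Let $\sigma$ be real analytic and let $\varepsilon\in(0,1)$. If $r$ and $L$ exceed a constant depending only on $\varepsilon$, then*
$$
N^\star(r,K)=\begin{cases}K,&K\le(1-\varepsilon)p,\\0,&K\ge(1+\varepsilon)p.\end{cases} \tag{3}
$$
*If $L\to\infty$, $K/(DL)\to\infty$ and $K=o(LD^2)$, then uniformly over $1\le N\le K$,*
$$
r^\star(N,K)=(1+o(1))\frac{K}{2DL}. \tag{4}
$$

*Proof.* The first case of (3) follows from (2) and Theorem 4.1.1. By Theorem 4.1.2, $N^\star=0$ once $K\ge p+2$, which gives the second case.

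In the range of (4), ranks of order $K/(DL)$ tend to infinity and satisfy $p=(2+o(1))rDL$. Apply (3) to the ranks $\lceil(1\pm\delta)K/(2DL)\rceil$ for any fixed $\delta>0$, and use that $N^\star$ is nondecreasing in $r$. ∎

### 4.1 Proof of Lower Bound on $r^\star$

We prove Theorem 4.1.2. It suffices to treat $K=p+1$. Fixing the rank of each $\Delta_l$ splits the updates into finitely many analytic manifolds of dimension at most $p$. Let $\vartheta$ range over one of them, and put $F_\vartheta=g_\vartheta-f$.

Suppose that $F_\vartheta\not\equiv0$ and $F_\vartheta(x_i)=0$. By analyticity, some derivative of $F_\vartheta$ is nonzero at $x_i$. Take one of minimal order and remove one differentiation. This gives a multi-index $\alpha_i$ with
$$
\partial^{\alpha_i}F_\vartheta(x_i)=0,\qquad \nabla\partial^{\alpha_i}F_\vartheta(x_i)\ne0 .
$$
For fixed $\alpha_1,\dots,\alpha_K$, these $K$ equations have independent differentials, because each has nonzero gradient in its own variable $x_i$. Their solutions $(\vartheta,x_1,\dots,x_K)$ therefore form a manifold of dimension at most $p+KD-K<KD$. Its projection to the inputs has measure zero. There are countably many choices of multi-indices, so the claim follows. ∎

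### 4.2 Proof of Upper Bound on $r^\star$

We first build a ReLU network whose matrices have low rank and whose outputs approximate the labels. We then remove the approximation error and the effect of the pre-trained weights together.

**Theorem 4.3.** *Let $K\le K_0$, let $x_1,\dots,x_K$ be distinct, and put $Q=[-\frac14,\frac14]^K$. There are ReLU networks $G_u$, $u\in Q$, of width $D$ and depth $L$, with all weight matrices of rank at most $r$, such that the parameters depend continuously on $u$ and*
$$
|G_u(x_i)-u_i|\le\tfrac18\qquad\text{for all }i .
$$

The next lemma describes one layer. Each point is *owned* by a neuron, which takes a prescribed value there, and all neurons of higher index are inactive at that point. The count $q(2n-q)$ is the number of entries in $q$ rows and $q$ columns of an $n\times n$ matrix.

**Lemma 4.4.** *Let $1\le q\le n$, and let $I$ be a set of $q(2n-q)$ points in an open interval $J$. There exist knots $\tau_0<\dots<\tau_n$ in $J$ with $I\subset(\tau_0,\tau_n)$, a map $o:I\to[n]$, constants $\eta,R>0$, and matrices $M(\xi)\in\mathbb R^{n\times n}$ of rank at most $q+1$, continuous in $\xi\in[0,\eta]^I$, such that the functions*
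$$
z_j(t)=-1+\sum_{k=1}^nM_{jk}(\xi)\,(t-\tau_{k-1})_+
$$
*satisfy, for every $t\in I$,*
$$
z_{o(t)}(t)=\xi_t,\qquad z_j(t)<0\ \text{ for } j>o(t),\qquad |z_j(t)|\le R\ \text{ for all } j. \tag{5}
$$

*Proof.* Split $I$ into $n$ consecutive segments. The first $q$ contain $n$ points each, and the others contain $q$ points each. Call the indices $j_m=n-q+m$, $m\in[q]$, *high*, and call the remaining indices *low*.

In each of the first $q$ segments, every index owns one point. In each later segment, every high index owns one point. Owners increase from left to right in odd-numbered segments and decrease in even-numbered ones. Write $t_{jk}$ for the point of segment $k$ owned by $j$. Choose the knots so that segment $k$ lies in $(\tau_{k-1},\tau_k)$.

Define $z_j$, continuous and affine between knots, by $z_j(\tau_0)=-1$ and $z_j(t_{jk})=\xi_{t_{jk}}$. These conditions determine it segment by segment, on $[\tau_0,\tau_n]$ if $j$ is high and on $[\tau_0,\tau_q]$ if $j$ is low. At $\xi=0$,
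$$
z_j(\tau_k)=-\prod_{m=1}^k\frac{\tau_m-t_{jm}}{\tau_{m-1}-t_{jm}}. \tag{6}
$$
Every factor is negative. Thus $z_j$ increases through zero on odd segments and decreases through zero on even ones. By the ordering of the owners, $z_j$ is strictly negative at every point owned by a smaller index. For low $j$, all such points lie in the first $q$ segments.

We claim that the knots can be chosen so that $Z=(z_{j_m}(\tau_k))_{m,k\in[q]}$ is invertible at $\xi=0$. By (6), $\det Z$ is a rational function of $\tau_0,\dots,\tau_q$. To see that this function is nonzero, ignore the constraints on the knots, fix $\tau_q\notin I$, and substitute $\tau_{k-1}=t_{j_kk}+\delta$ for $k\in[q]$. As $\delta\to0$, the $m$-th factor in row $m$ has a simple pole, and every other factor has a finite nonzero limit. So $\delta Z$ tends to a triangular matrix with nonzero diagonal. The admissible knots form a nonempty open set, and the claim follows.

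For small $\eta$, the strict inequalities and the invertibility of $Z$ persist on $[0,\eta]^I$.

It remains to extend the low functions. Let $\psi$ be the piecewise affine function equal to $1$ at $\tau_0$ and $0$ at the other knots. Since $Z$ is invertible, $\psi,z_{j_1},\dots,z_{j_q}$ restrict to a basis of the continuous piecewise affine functions on $[\tau_0,\tau_q]$ with these knots. Expand each low $z_j$ in this basis, and use the same expansion on all of $[\tau_0,\tau_n]$.

All $z_j$ now lie in a space of dimension $q+1$. The $j$-th row of $M$ lists the slope increments of $z_j$, which depend linearly on $z_j$. Hence $\operatorname{rank}M\le q+1$. The construction is continuous in $\xi$, and compactness gives $R$. ∎

*Proof of Theorem 4.3.* After adding dummy inputs, we may assume $K=K_0$. Choose an affine function $t(x)$ that takes distinct values greater than $1$ on the inputs. We identify each input with its value of $t$.

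First suppose that $K_0=L(D-3)$. Split the points, from left to right, into $L$ groups of size $D-3$. Let $\varphi_l$ be the piecewise affine map that fixes $[-1,1]$, sends each point of group $l$ to its coordinate of $u$, and is the identity from the first point of group $l+1$ onward, if there is one. On $[-1,\infty)$ it is an affine combination of at most $D$ ReLUs. Then $\varphi_L\circ\dots\circ\varphi_1\circ t$ has rank-one matrices and outputs $u$ exactly.

Otherwise, put $n=D-10$ and $q=r-10$, so that $K=(L-2)q(2n-q)$. Split the points, from right to left, into consecutive batches $I_2,\dots,I_{L-1}$ of equal size. Set $I_l=\emptyset$ for all other $l$. Apply Lemma 4.4 to the batches, using disjoint intervals and common constants $\eta,R$. A superscript $(l)$ indicates the batch.

**Encoding.** Set $\xi_t=\eta\bigl(\frac34+(-1)^{o(t)}u_t\bigr)$ and $c=\max\{4,\,1+8R/\eta\}$. For $t\in I_l$, define the score
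$$
s(t)=\sum_{j=1}^nc^j\bigl(z_j^{(l)}(t)\bigr)_+ .
$$
If $o(t)=j$, then (5) gives $s(t)=c^j\xi_t+e_t$, where
$$
0\le e_t\le \frac{Rc^j}{c-1}\le \frac{c^j\eta}{8}.
$$
In particular, $s(t)$ lies in the interval $J_j=c^j\eta\,[\frac12,\frac98]$.

**Decoding.** Consider the lines $\ell_j(s)=(-1)^j\bigl(s/(c^j\eta)-\frac34\bigr)$. The lines $\ell_j$ and $\ell_{j+1}$ meet at $s=\frac{3c}{2(c+1)}c^j\eta$, which lies between $J_j$ and $J_{j+1}$. Thus one continuous piecewise affine function $\varphi$, with $n-1$ knots, equals $\ell_j$ on $J_j$ for every $j$. On $[0,\infty)$ it is an affine combination of $n$ ReLUs. It satisfies $|\varphi(s(t))-u_t|\le\frac18$.

**Wiring.** Let $\chi_l$ be the indicator of $I_l$. All identities below are required only on the data. For $1\le l\le L-1$, layer $l$ has the following neurons.

- One neuron outputs $t$.
- Eight neurons output functions $(t-\tau)_+$. The knots $\tau$ are the data points adjacent to the at most four boundaries of the batches $I_l,I_{l+1},I_{l+2}$. Hence layer $l+1$ can form $\chi_l$, $\chi_{l+1}$, $\chi_{l+2}$ and $t\chi_{l+2}$ as affine combinations of these neurons and $t$.
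- There are $n$ working neurons. The $j$-th outputs $(z_j^{(l)}(t))_+$ on $I_l$, outputs $(t-\tau^{(l+1)}_{j-1})_+$ on $I_{l+1}$, and outputs $0$ elsewhere.
- One accumulator outputs $s(t)$ on $I_2\cup\dots\cup I_{l-1}$ and $0$ elsewhere.

So each working neuron stores labels of the current batch and also serves as a feature for the next batch.

In layer 1, every preactivation is affine in $t$. The working neurons vanish outside $I_2$ because $I_2$ is the rightmost batch.

For $2\le l\le L-1$, let $h\in\mathbb R^n$ and $S$ be the working outputs and the accumulator of layer $l-1$. Give working neuron $j$ the preactivation
$$
(M^{(l)}h)_j-1+(t\chi_{l+1}-\Lambda\chi_{l-1})+\bigl(1-\tau_{j-1}^{(l+1)}\bigr)\chi_{l+1},
$$
omitting the terms of empty batches. Give the accumulator the preactivation
$$
S+\sum_jc^jh_j-\Lambda\chi_l .
$$
Here $\Lambda$ is a constant, chosen large enough for all $u$ in the compact set $Q$.

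The working preactivation equals $z_j^{(l)}$ on $I_l$ and $t-\tau_{j-1}^{(l+1)}$ on $I_{l+1}$. It is negative on $I_{l-1}$ and equals $-1$ elsewhere. The accumulator receives $s(t)$ on $I_{l-1}$, is switched off on $I_l$, and keeps its value elsewhere. This verifies the description of layer $l$.

The layer reads at most $q+5\le r$ linear forms of its input. It needs $q+1$ for $M^{(l)}h$, and one each for $t\chi_{l+1}-\Lambda\chi_{l-1}$, $\chi_{l+1}$, $t$ and the accumulator. So its matrix has rank at most $r$.

Finally, the outputs of layer $L-1$ satisfy $S+\sum_jc^jh_j=s(t)$ at every data point. Layer $L$ and the output layer apply $\varphi$ to this quantity, using a rank-one matrix. ∎

**Proof of Theorem 4.1.1.** Let $V_l$, $\beta_l$ and $v$ be the matrices, biases and output vector of $G_u$. For $\lambda>0$, let $g_{u,\lambda}$ be the update of $f$ with matrices $W_l+\lambda V_l$, hidden biases $\lambda^l\beta_l$, output vector $\lambda^{-L}v$ and output bias $\beta_{L+1}$. By (1), its rescaled activations $\bar h_l=\lambda^{-l}h_l$ satisfy
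$$
\bar h_l=\bigl((V_l+W_l/\lambda)\bar h_{l-1}+\beta_l\bigr)_++O(\lambda^{-l}).
$$
By induction on $l$, $g_{u,\lambda}(x_i)\to G_u(x_i)$ uniformly in $u\in Q$ as $\lambda\to\infty$.

Fix $\lambda$ so large that the continuous map $F(u)=(g_{u,\lambda}(x_i))_{i\in[K]}$ satisfies $\|F(u)-u\|_\infty\le\frac3{16}$. If $\|y\|_\infty\le\frac1{16}$, then $u\mapsto u-F(u)+y$ maps $Q$ into itself. Brouwer's fixed point theorem gives $u$ with $F(u)=y$. Rescaling the output layer handles arbitrary $y$. ∎

## 5 FTC of ReLU Networks

Now let $\sigma$ be the ReLU. The argument of Section 4.1 fails, because two different ReLU networks can agree on an open set. This is how a side network changes one label and preserves the rest. Moreover, a pre-trained network may contain unused neurons that an update can turn into a side network. So a collapse cannot hold for every $f$. We show that it holds at the same threshold for almost all networks and datasets in an open set.

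**Theorem 5.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $D$ be even, and let $K\ge\max\{(1+\varepsilon)p,\ C_\varepsilon DL\}$. There is a nonempty open set of tuples $(\theta,x_1,\dots,x_K)$ such that, for almost every tuple in it, every $i_0\in[K]$, and all but countably many $y\in\mathbb R$,*
$$
\inf_g\ \max\Bigl\{|g(x_{i_0})-y|,\ \max_{i\ne i_0}|g(x_i)-f_\theta(x_i)|\Bigr\}>0. \tag{7}
$$
*The infimum is over all rank-$r$ updates of $f_\theta$, with no bound on their size.*

**Corollary 5.2 (FTC for ReLU).** *Equations (3) and (4) hold for ReLU networks of even width. Moreover, there are absolute constants $c,C>0$ such that, for all $L\ge3$, all even $D\ge4$ and all $1\le r\le D$, we have $N^\star=K$ if $K\le c\,rDL$, and $N^\star=0$ if $K\ge C\,rDL$.*

*Proof.* Theorem 4.1.1 gives $N^\star=K$ for $K\le K_0$, and $K_0\ge c\,rDL$. Theorem 5.1 gives $N^\star=0$ in its range. Since $rDL\le p\le4rDL$, the condition $K\ge C_\varepsilon DL$ follows from $K\ge p$ once $r\ge C_\varepsilon$. Taking $\varepsilon=1$ gives the statement for all $r$. ∎

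### 5.1 Proof of Lower Bound on $r^\star$

An update can preserve a sample in two ways. It can reproduce the affine piece of $f$ at that sample, or it can match the value with a different piece. We show that the second way uses up one degree of freedom per sample, while the first leaves almost no freedom at all.

A *pattern* $\pi$ declares each hidden neuron active or inactive. Replace each active ReLU by the identity and each inactive one by zero. The network then computes an affine function $x\mapsto\langle\Phi_\pi(\theta),(x,1)\rangle$. The entries of $\Phi_\pi(\theta)\in\mathbb R^{D+1}$ are integer polynomials in $\theta$.

Multiplying the incoming weights and bias of a neuron by a positive number, and dividing its outgoing weights by that number, leaves every $\Phi_\pi$ unchanged. We call the span of the resulting tangent vectors the *rescaling directions*. This space has dimension at most $DL$, with equality when all weights are nonzero. Hence the map $\theta\mapsto(\Phi_\pi(\theta))_\pi$ has generic rank at most $P-DL$, and its image has dimension at most $P-DL$.

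**Definition 5.3 (Defect).** Given patterns $\pi_1,\dots,\pi_K$ and $G\subseteq[K]$, let $\operatorname{rk}(G)$ be the maximum, over all $\theta\in\mathbb R^P$, of the Jacobian rank of $\theta\mapsto(\Phi_{\pi_i}(\theta))_{i\in G}$. Set
$$
\operatorname{def}(G)=P-DL-\operatorname{rk}(G).
$$

**Theorem 5.4.** *Let $\pi_i$ be the pattern of $f_\theta$ at $x_i$. Suppose that*
$$
\operatorname{def}([K]\setminus E)<|E|\qquad\text{for all }E\subseteq[K]\text{ with }1\le|E|\le p. \tag{8}
$$
*If the entries of $\theta,x_1,\dots,x_K$ and $y$ are algebraically independent over $\mathbb Q$, then (7) holds for every $i_0$.*

We use two standard facts.

- **(F1)** Closures of semialgebraic sets, and their images under semialgebraic maps, are semialgebraic and have no larger dimension. If the sets and maps are defined over a subfield $\mathbb F\subset\mathbb R$, so are the results [Bochnak et al., 1998]. A point of a $k$-dimensional such set has transcendence degree at most $k$ over $\mathbb F$. Indeed, any projection of the set to $k+1$ coordinates has empty interior, so a nonzero polynomial over $\mathbb F$ vanishes on it.
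- **(F2)** If $\theta$ has algebraically independent entries, the transcendence degree of a family of rational polynomials evaluated at $\theta$ equals their maximal Jacobian rank. This is the Jacobian criterion.

*Proof of Theorem 5.4.* Suppose that the errors of a sequence of updates tend to zero. To a parameter vector $\theta'$ associate the tuple of unit vectors
$$
\Psi(\theta')=\left(\frac{(\Phi_\pi(\theta'),1)}{\|(\Phi_\pi(\theta'),1)\|}\right)_\pi ,
$$
indexed by all patterns. Pass to a subsequence along which $\Psi$ converges to some $\omega$, and along which the pattern of the updated network at each $x_i$ is constant.

The point $\omega$ lies in the closure of the image of all parameter vectors, a set defined over $\mathbb Q$. It also lies in the closure of the image of the updates, a set defined over $\mathbb Q(\theta)$. By (F1),
$$
\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\omega)\le P-DL,\qquad \kappa:=\operatorname{trdeg}_{\mathbb Q(\theta)}\mathbb Q(\theta,\omega)\le p. \tag{9}
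$$

Let $(v_i,\rho_i)\in\mathbb R^{D+1}\times\mathbb R$ be the component of $\omega$ for the pattern that the updated networks use at $x_i$. It is a unit vector. Passing to the limit gives
$$
\langle v_{i_0},(x_{i_0},1)\rangle=\rho_{i_0}y,\qquad
\langle v_i-\rho_i\Phi_{\pi_i}(\theta),(x_i,1)\rangle=0\quad(i\ne i_0). \tag{10}
$$
Let $G$ be the set of $i\ne i_0$ with $v_i=\rho_i\Phi_{\pi_i}(\theta)$. Put $E=[K]\setminus G$, so that $i_0\in E$.

For each $i\in E$, equation (10) is a nontrivial affine relation over $\mathbb Q(\theta,\omega)$ among the coordinates of $x_i$, or of $(x_{i_0},y)$ if $i=i_0$. These relations involve disjoint sets of variables. So the $KD+1$ numbers $x_1,\dots,x_K,y$ have transcendence degree at most $KD+1-|E|$ over $\mathbb Q(\theta,\omega)$. They are algebraically independent over $\mathbb Q(\theta)$, and therefore $|E|\le\kappa$.

For $i\in G$ we have $\rho_i\ne0$, so the entries of $\Phi_{\pi_i}(\theta)=v_i/\rho_i$ lie in $\mathbb Q(\omega)$. Let $\mathbb F$ be the field generated by all these entries. It is contained in both $\mathbb Q(\theta)$ and $\mathbb Q(\omega)$. By (F2), it has transcendence degree $\operatorname{rk}(G)$. Hence (9) gives
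$$
\kappa\le\operatorname{trdeg}_{\mathbb F}\mathbb Q(\omega)\le P-DL-\operatorname{rk}(G)=\operatorname{def}(G).
$$
Thus $1\le|E|\le\min\{p,\operatorname{def}([K]\setminus E)\}$, which contradicts (8). ∎

**Remark 3.** Suppose that the patterns of the linear regions of a generic network together have defect zero. Choose at most $P$ regions that attain this defect, and place $p+1$ generic samples in each. Then (8) holds. So every such network has a dataset on which no label can be freely edited. The remaining work reduces the size of the dataset to $(1+\varepsilon)p$.

Group the $D$ coordinates of each layer, including the input, into $D/2$ pairs. Write $(A,\alpha)$, with $\alpha\in\{0,1\}$, for the members of pair $A$. Let $\mu$ be the following distribution on patterns, independent across pairs and layers.

- In layers $1,\dots,L-1$, exactly one neuron of each pair is active, chosen uniformly.
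- In layer $L$, the active set of each pair is $\{0\}$, $\{1\}$ or $\{0,1\}$, with probability $\frac13$ each.

**Lemma 5.5.** *For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, if $K\ge C_\gamma DL$, then $K$ independent patterns drawn from $\mu$ have both of the following properties with probability at least $\frac12$.*

*(a) $\operatorname{def}(G)=0$ whenever $|G|>15K/16$.*

*(b) $\operatorname{def}(G)<K/16$ whenever $|G|\ge\gamma K$.*

The lemma is proved in Section 5.2.

**Proof of Theorem 5.1.** Define a network $\theta_0$ as follows. For each pair $A$, let $z_1$ be the input coordinate $(A,0)$. In layer $l<L$, the two neurons of the pair compute $(z_l)_+$ and $(-z_l)_+$, and we set $z_{l+1}=2|z_l|-1$. In layer $L$ they compute $(z_L+\frac13)_+$ and $(\frac13-z_L)_+$. The output layer is arbitrary.

If $z_l$ is uniform on $[-1,1]$, then $z_{l+1}$ is uniform and independent of the sign of $z_l$. So a uniform input in $[-1,1]^D$ has a pattern distributed as $\mu$.

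Apply Lemma 5.5 with $\gamma=\varepsilon/(1+\varepsilon)$. We obtain distinct inputs whose patterns satisfy (a) and (b), with no preactivation equal to zero. The patterns are then constant on a neighborhood of $(\theta_0,x_1,\dots,x_K)$.

Let $1\le|E|\le p$ and $G=[K]\setminus E$. Then $|G|\ge K-p\ge\gamma K$. If $|E|<K/16$, then (a) gives $\operatorname{def}(G)=0$. Otherwise, (b) gives $\operatorname{def}(G)<|E|$. So (8) holds throughout the neighborhood.

Almost every tuple in the neighborhood has algebraically independent entries, and only countably many $y$ are algebraic over them. Theorem 5.4 completes the proof. ∎

### 5.2 Proof of Lemma 5.5

Since $\operatorname{rk}$ is a maximum over all parameters, we may evaluate the Jacobian at any convenient point, whether or not that point realizes the patterns. Let $\theta_*$ have $W_1=I$, all output weights equal to $1$, and all biases equal to $0$. For $l\ge2$, let $W_l$ be block diagonal, with the block
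$$
H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}
$$
on each pair.

Let $s$ denote the states of one pair in all layers. We write $s_l=\beta$ if only neuron $\beta$ is active in layer $l$. At $\theta_*$, the derivative of the output with respect to the preactivation of neuron $\beta$ in layer $l$ is $\Gamma_{l,\beta}(s)$, where
$$
\Gamma_{L,\beta}=\mathbf 1[\beta\text{ is active in layer }L],\qquad
\Gamma_{l,\beta}=\mathbf 1[s_l=\beta]\sum_{\beta'}H_{\beta'\beta}\,\Gamma_{l+1,\beta'}\quad(l<L).
$$

**Lemma 5.6.** *If the coefficients $c_{l,\beta}$ are not all zero, then $\sum_{l,\beta}c_{l,\beta}\Gamma_{l,\beta}(s)$ takes any given value with probability at most $\frac56$.*

*Proof.* Let $l$ be the first layer with a nonzero coefficient. If $l=L$, the sum takes the values $c_{L,0}$, $c_{L,1}$ and $c_{L,0}+c_{L,1}$ with probability $\frac13$ each. These values are not all equal.

If $l<L$, there is $\beta'$ with $c_{l,0}H_{\beta'0}\ne c_{l,1}H_{\beta'1}$. With probability $\frac13$, we have $s_{l+1}=\beta'$ and exactly one neuron is active in layer $L$. On this event $\Gamma_{l+1,\beta'}=\pm1$, so the two values of $s_l$ give different sums. Hence any given value is missed with probability at least $\frac16$. ∎

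**Tangent vectors.** Let $u\in\mathbb R^P$ be a tangent vector at $\theta_*$, with matrix components $U_l$ and output component $u_a$. Let $\phi_{A,\alpha}(\pi)$ be the derivative, in direction $u$, of the coefficient of input $(A,\alpha)$ in $\Phi_\pi$. Let $\phi_0(\pi)$ be the derivative of the constant term. Define the events
$$
Z_A(u)=\{\phi_{A,0}=\phi_{A,1}=0\},\qquad Z_0(u)=\{\phi_0=0\}.
$$

A *source* is an input coordinate or a neuron in layers $1,\dots,L-1$. Input coordinates count as always active. For a source $\nu$ in pair $A$, let $\deg\nu$ be the number of pairs $B\ne A$ such that $u$ is nonzero on some edge from $\nu$ into $B$.

Condition on the states $s^A$ of pair $A$. By the chain rule,
$$
\phi_{A,\alpha}=\text{const}+\sum_{B\ne A}\ \sum_{l,\beta}c^B_{l,\beta}\,\Gamma_{l,\beta}(s^B).
$$
Here $c^B_{1,\beta}=U_1[(B,\beta),(A,\alpha)]$, and for $l\ge2$,
$$
c^B_{l,\beta}=\pm\mathbf 1[s_1^A=\alpha]\ U_l[(B,\beta),(A,s^A_{l-1})].
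$$

Suppose that $\nu$ is active and $\deg\nu\ge1$. If $\nu$ is an input, let $\alpha$ be its index. Otherwise let $\alpha=s^A_1$. Then at least $\deg\nu$ of the independent summands over $B$ satisfy Lemma 5.6.

By the Kolmogorov–Rogozin inequality [Rogozin, 1961], a sum of independent variables, $k$ of which have no atom larger than $\frac56$, has no atom larger than $C_0/\sqrt k$. Here $C_0$ is an absolute constant. Therefore
$$
\Pr\bigl(Z_A(u)\mid\nu\text{ active}\bigr)\le\min\Bigl\{\frac56,\ \frac{C_0}{\sqrt{\deg\nu}}\Bigr\}. \tag{11}
$$

**Sampling.** Choose positive integers $m$ and $k$ with $2^{-m}\le\gamma/4$ and $mC_0/\sqrt k\le\gamma/4$. Put $\delta=\min\{\frac1{48},\frac{\gamma}{4(m+1)}\}$. Consider the following events:

- the events $Z_0(u)$ and $Z_A(u)$, for all $u$ and $A$;
- their intersections with $\{\nu\text{ active}\}$, for all sources $\nu$;
- the events that all neurons in a given set are inactive.

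This family has VC dimension $O(DL)$. To see this, note that $\phi_{A,0}$ and $\phi_{A,1}$ involve only the $O(DL)$ edges that leave pair $A$. Since there are finitely many patterns, $Z_A(u)$ is the zero set of a generic linear combination of these two functions. Likewise, $\phi_0$ involves only the biases, and an event of the last type is the zero set of a sum of activity indicators. Zero sets from a function space of dimension $d$ have VC dimension at most $d$, and intersecting with a fixed event does not increase it. Finally, a union of $O(DL)$ classes of VC dimension $O(DL)$ has VC dimension $O(DL)$.

By the uniform convergence theorem of Vapnik and Chervonenkis [1971], a sample of size at least $C(\delta)$ times the VC dimension estimates all these probabilities within $\delta$, with probability at least $\frac12$. Fix such a sample. Let $\mathcal N_G$ be the kernel of the Jacobian at $\theta_*$ for the patterns in $G$. Then
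$$
\operatorname{def}(G)\le\dim\mathcal N_G-DL .
$$

**Proof of (a).** Suppose that $u$ is not a rescaling direction. We show that one of the events $Z_0(u)$, $Z_A(u)$ has probability at most $\frac{11}{12}$.

If some source has positive degree, this follows from (11), because every source is active with probability at least $\frac12$.

If $u$ has a nonzero bias component, consider $\phi_0$. It equals the output bias component plus a combination of the $\Gamma_{l,\beta}(s^B)$, whose coefficients are the hidden bias components. So either $\phi_0$ is a nonzero constant, or Lemma 5.6 gives $\Pr(Z_0(u))\le\frac56$.

Otherwise, $u$ is supported on edges within pairs and on the output weights. Choose a pair $A$ on which it is not a rescaling direction, and drop $A$ from the notation. Condition on the event, of probability $\frac23$, that exactly one neuron of this pair is active in layer $L$. Then $s$ is uniform on $\{0,1\}^L$.

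If $U_1[\beta,\alpha]\neq0$ for some $\beta\ne\alpha$, then $\phi_{A,\alpha}\ne0$ whenever $s_1=\beta$, and we are done. If $U_1$ is diagonal, then $\phi_{A,s_1}=\pm\psi(s)$, where
$$
\psi(s)=U_1[s_1,s_1]+\sum_{l=2}^L\frac{U_l[s_l,s_{l-1}]}{H_{s_ls_{l-1}}}+u_a[s_L].
$$
Suppose that $\psi\equiv0$. The sum of the terms up to layer $l$ is a function of $s_1,\dots,s_l$. It equals minus the remaining sum, which is a function of $s_l,\dots,s_L$. So it is a function $w_l(s_l)$ of $s_l$ alone. This gives
$$
U_1[\alpha,\alpha]=w_1(\alpha),\qquad U_l[\beta,\alpha]=\bigl(w_l(\beta)-w_{l-1}(\alpha)\bigr)H_{\beta\alpha},\qquad u_a[\beta]=-w_L(\beta),
$$
which is a rescaling direction, contrary to the choice of $A$.

Hence $\psi$ is a nonzero polynomial of degree at most two on the Boolean cube, so it is nonzero on at least a quarter of the cube. Thus $\Pr(Z_A(u))\le\frac56$.

In every case, the derivative in direction $u$ vanishes on at most $(\frac{11}{12}+\frac1{48})K=\frac{15}{16}K$ sampled patterns. If $|G|>15K/16$, then $\mathcal N_G$ contains only rescaling directions, and $\operatorname{def}(G)=0$.

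**Proof of (b).** Let $|G|\ge\gamma K$. Choose $u\in\mathcal N_G$ whose support contains the support of every vector in $\mathcal N_G$. Then $\dim\mathcal N_G\le|\operatorname{supp}u|$.

Call a source *heavy* if its degree exceeds $k$. Every pattern in $G$ lies in every $Z_A(u)$. By (11), a heavy source is therefore active in at most $(C_0/\sqrt k+\delta)K<\gamma K$ patterns of $G$. In particular, no input coordinate is heavy.

Suppose that there are at least $2m$ heavy neurons. Then $m$ of them occupy distinct (layer, pair) positions, and these $m$ are all inactive with probability $2^{-m}$. Counting the patterns in $G$ gives
$$
\gamma\le2^{-m}+\delta+m\bigl(C_0/\sqrt k+\delta\bigr)\le\tfrac34\gamma,
$$
a contradiction.

So there are fewer than $2m$ heavy sources, each with $D$ outgoing edges. Each of the at most $DL$ other sources has at most $2(k+1)$ outgoing edges in the support. Adding the output weights and the biases,
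$$
\operatorname{def}(G)\le2mD+2(k+1)DL+D+DL+1\le(2m+2k+5)DL .
$$
This is less than $K/16$ when $C_\gamma$ is large enough. ∎

## 6 Extension to Other Fine-Tuning Methods

The collapse is not specific to low rank.

**Proposition 6.1.** *For each ReLU network $\theta$, let $\mathcal U(\theta)\subseteq\mathbb R^P$ be a set of allowed fine-tuned parameters. Suppose that it is semialgebraic, defined over $\mathbb Q(\theta)$, and of dimension at most $p'$. Then Theorem 5.1 holds for $\mathcal U(\theta)$, with $p'$ in place of $p$.*

*Proof.* The form of the update was used only in the second inequality of (9), which follows from (F1) under these assumptions. ∎

For updates of $k$ weights at freely chosen positions, $p'=k$. For bias-only tuning, $p'=DL+1$. For full fine-tuning, $p'=P$. In particular, for large even $D$, retraining every weight has FTC zero once $K\ge(1+\varepsilon)P$, although a side network of constant size can change any one label.

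## 7 Conclusion

We determined the fine-tuning capacity of LoRA in deep fully connected networks. For large rank and depth, there is a sharp threshold at the number of degrees of freedom of the update. Below it, all labels can be rewritten. Above it, the capacity is zero. Editing at a cost independent of $K$, as in Sohn et al. [2024], therefore cannot be guaranteed by changing the existing weights alone.

These results concern expressive power. The construction uses large weights, and we do not show that gradient descent finds them. For analytic activations, the lower bound treats exact preservation only. For ReLU, we prove that the unavoidable error in (7) is positive, but we do not estimate its size. Quantifying that error, and extending the upper bound to transformers, remain open.
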